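\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[numbers]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}{Claim}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\sphere}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\res}{\boldsymbol{\rho}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\title{Memorizing more than $d^2$ Gaussians: the exact number of gradient steps in the kernel regime}
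\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One gradient step on a depth two network with the absolute value activation is known to memorize $\tilde\Omega(d^2)$ randomly labeled Gaussians in $\reals^d$. We show that no width, initialization or step size extends this beyond $O(d^2)$. We then find the exact number of steps needed for $d^\kappa$ Gaussians, in the kernel regime and with the square loss, for every $\kappa>2$ that is not an even integer. This number does not depend on $d$, and is the same for nearly minimal and for arbitrarily large width. It equals $4$ for $2<\kappa<4$ and is $\Theta\left(\kappa^{-1/4}e^{2\sqrt{\kappa}}\right)$ in general. We also find the exact number for the ReLU, which has the same order.
\end{abstract}

\section{Introduction}

A function $h$ memorizes an example $(\x,y)\in\reals^d\times\{\pm1\}$ if $yh(\x)>0$. Several works show that neural networks with $\tilde O(m)$ parameters can be trained to memorize $m$ random examples (e.g.\ \cite{daniely2019,daniely2020,bubeck2020,montanari2022,bombari2022}). Daniely \cite{daniely2020} showed that the training can be very short. For a class of activations that contains the absolute value, one gradient step from $q$ orthonormal neurons memorizes $dq/\log^4(d)$ Gaussians. Orthonormality forces $q\le d$, so this result says nothing about more than $d^2$ examples. We ask whether that restriction is real, and if so, how many steps are needed for $m=d^\kappa$ examples when $\kappa>2$.

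The closest results concern the neural tangent kernel. Building on Ghorbani et al.\ \cite{ghorbani2021}, Montanari and Zhong \cite{montanari2022} showed that already at nearly minimal width, the kernel matrix is approximated by a polynomial kernel plus a multiple of the identity. Its condition number is of order $m/d$, so the usual analysis gives $\tilde O(m/d)$ steps, or $\tilde O(\sqrt{m/d})$ with acceleration. Its eigenvalues form $O(\kappa)$ clusters, and it is classical that clustering speeds up Krylov methods \cite{axelsson1986}. For such a spectrum, the schedules of Kelner et al.\ \cite{kelner2022}, in which small steps repair the damage done by large ones, need $\log^{O(\kappa)}(d)$ steps. Their lower bound is for worst case objectives with wide clusters, and does not apply here. Ghosh et al.\ \cite{ghosh2022} analyze gradient flow for such kernels, and Lu and Yau \cite{lu2022} find the limiting spectrum for integer $\kappa$. We are not aware of earlier work that determines the number of steps.

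In this paper we determine it exactly, for the square loss in the kernel regime. One might expect a bounded number of steps per cluster, and so $O(\kappa)$ in total. The answer is in fact super-polynomial in $\kappa$. We also prove, with no linearization, that one step is limited to $O(d^2)$ examples.

\paragraph{Main Results.}
Throughout, $\x_1,\ldots,\x_m\sim\cn(0,I_d)$ and the uniform signs $y_1,\ldots,y_m$ are all independent. The network is
\[
h_W(\x)=\frac1{\sqrt q}\sum_{s=1}^q a_s\sigma(\inner{\bw_s,\x}),
\]
where $\sigma$ is the absolute value or the ReLU, normalized as $\sqrt2\max(t,0)$. An initialization is {\em paired} if the neurons come in pairs with equal $\bw_s$ and opposite $a_s$, so that the initial function is zero \cite{chizat2019,daniely2019}. For our first result the initialization $W^0$ is paired, $a_s\in\{\pm1\}$, and the $q/2$ weight vectors are independent and uniform in $\sphere^{d-1}$. The {\em linearized network} is
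\[
\bar h_W(\x)=\frac1{\sqrt q}\sum_{s=1}^q a_s\sigma'(\inner{\bw^0_s,\x})\inner{\bw_s,\x}.
\]
It agrees with $h_W$ on the sample as long as no $\inner{\bw_s,\x_i}$ has changed its sign. We train $W$ on the scaled square loss $L(W)=\frac1{2d}\sum_i(\bar h_W(\x_i)-\gamma y_i)^2$, where $\gamma>0$. A {\em gradient method} is any sequence of iterates with
\[
W^{t+1}\in W^0+\mathrm{span}\{\nabla L(W^0),\ldots,\nabla L(W^t)\}.
\]
The coefficients may depend on the data in any way. This covers gradient descent with any step sizes, momentum, line search and conjugate gradients.

Let $J$ consist of the positive even integers below $\kappa$, and also of $1$ if $\sigma$ is the ReLU. Starting from the largest $j\in J$ and going down, define
\[
n_j=2+\Bigg\lfloor\frac{2}{\kappa-j}\sum_{l\in J,\,l>j}(l-j)n_l\Bigg\rfloor,\qquad
n'_j=1+\Bigg\lceil\frac{2}{\kappa-j}\sum_{l\in J,\,l>j}(l-j)n'_l\Bigg\rceil .
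\]
Set $T(\kappa)=2+\sum_{j\in J}n_j$ and $T'(\kappa)=2+\sum_{j\in J}n'_j$.

\begin{theorem}\label{thm:steps}
Fix $\kappa>2$ that is not an even integer. Let $m=\lceil d^\kappa\rceil$ and let $q$ be any even width with $m\le dq/\log^3(d)$. There is $c=c(\kappa)>0$ such that w.p.\ $1-o(1)$ the following hold for the linearized network.
\begin{enumerate}
\item With suitable step sizes, $T(\kappa)$ steps of gradient descent memorize every example, with margin $(1+o(1))\gamma$. The step sizes do not depend on the labels, and all but one of them are deterministic.
\item After fewer than $T(\kappa)$ steps, every gradient method fails on at least $cm$ examples.
\item After fewer than $T'(\kappa)$ steps, every gradient method fails on at least $\left(\frac12-o(1)\right)m$ examples.
\end{enumerate}
The three statements also hold for gradient descent on $h_W$ itself, with step sizes bounded by $d^B$ for any constant $B\ge1$, provided that $\gamma\le q^{-C(\kappa,B)}$. Finally, both $T(\kappa)$ and $T'(\kappa)$ are within universal constant factors of $\kappa^{-1/4}e^{2\sqrt\kappa}$.
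\end{theorem}

For the absolute value and $2<\kappa<4$, the theorem says that two steps do no better than chance, three steps miss a constant fraction of the sample, and four steps memorize all of it. Here are some further values of $T(\kappa)$.
\[
\begin{array}{l|cccccc}
\kappa & 3 & 4.5 & 5 & 7 & 9 & 11\\ \hline
\text{absolute value} & 4 & 9 & 8 & 16 & 30 & 54\\
\text{ReLU} & 8 & 17 & 15 & 28 & 50 & 86
\end{array}
\]
Note that $T$ is not monotone: $d^5$ examples take fewer steps than $d^{4.5}$.

The recursion comes from the widths of the clusters. The degree $j$ harmonics contribute a cluster at $\lambda_j=\Theta(d^{\kappa-j})$, and we show that it is a semicircle of width $\Theta(\sqrt{\lambda_j})$. A step of size $1/\lambda_j$ therefore shrinks the residual in this cluster only by a factor of $\sqrt{\lambda_j}$. Meanwhile, it inflates the residual at each eigenvalue $\lambda\gg\lambda_j$ by a factor of $\lambda/\lambda_j$. The number $n_j$ counts the steps that cluster $j$ needs in order to make up for the steps spent on smaller eigenvalues.

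Our second result is about the non-linear network and the single step
\begin{equation}\label{eq:step}
W^+=W+\eta\nabla_W\sum_{i=1}^m y_ih_W(\x_i).
\end{equation}
This is the step analyzed in \cite{daniely2020}, where all examples start in the linear part of the hinge loss. From a paired initialization, it is the gradient step for every loss $\ell(y\hat y)$ with $\ell'(0)<0$.

\begin{theorem}\label{thm:one}
Let $\sigma$ be the absolute value. Let the width $q$, the coefficients $a_s\in\reals$, the weights $\bw_s\ne0$ and the step size $\eta>0$ be arbitrary, but independent of the sample. The probability that $h_{W^+}$ memorizes all the examples is at most
\[
\frac12+C\left(\frac d{\sqrt m}+\frac1{\sqrt d}\right),
\]
where $C$ is universal. If the initialization is paired, the term $\frac12$ can be omitted.
\end{theorem}

Thus, the $d^2/\log^4(d)$ examples that \cite{daniely2020} obtains at $q=d$ are optimal for the absolute value, up to the logarithmic factor, among all widths and initialization schemes.

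\paragraph{Open Questions.}
The lower bounds in theorem \ref{thm:steps} use the square loss and the kernel regime. We do not know whether another loss, or several steps that move the neurons substantially, can do with $\mathrm{poly}(\kappa)$ steps. The upper bound for $h_W$ uses exact arithmetic and a small $\gamma$, and it would be interesting to reach $T(\kappa)$ with $\gamma=1$ at nearly minimal width. We also leave open the case of even integer $\kappa$.

\section{Proof of theorem \ref{thm:steps}}

In this section constants may depend on $\kappa$, and w.h.p.\ means w.p.\ $1-o(1)$ as $d\to\infty$. We denote by $\nu_i(M)$ the $i$'th largest eigenvalue of $M$. We write $\x_i=\sqrt d\,r_i\z_i$, where $\z_i$ is uniform in $\sphere^{d-1}$ and independent of $r_i$. Then $\E r_i^2=1$, and w.h.p.
\begin{equation}\label{eq:radii}
\max_i|r_i^2-1|=O\left(\sqrt{\log(d)/d}\right),\qquad \frac1m\sum_i r_i^2=1+O(m^{-1/2}).
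\end{equation}

\subsection{Some Tools}

We start with standard facts on spherical harmonics (see e.g.\ \cite{ghorbani2021}). The harmonics of degree $j$ form a space whose dimension $D_j$ increases with $j$, and is $\Theta(d^j)$ for fixed $j$. Let $Y_j:\sphere^{d-1}\to\reals^{D_j}$ list an orthonormal basis for it. Then $\inner{Y_j(\z),Y_j(\z')}=D_jQ_j(\inner{\z,\z'})$, where $Q_j$ is the Gegenbauer polynomial with $Q_j(1)=1$. We have
\begin{align}
\E_\z\, Q_j(\inner{\bu,\z})Q_l(\inner{\z,\bv})&=\frac{\delta_{jl}}{D_j}Q_j(\inner{\bu,\bv}),\label{eq:repro}\\
tQ_j(t)&=\frac{j+d-2}{2j+d-2}Q_{j+1}(t)+\frac{j}{2j+d-2}Q_{j-1}(t).\label{eq:rec}
\end{align}
By induction, \eqref{eq:rec} gives for every fixed $j$
\begin{equation}\label{eq:Qbound}
|Q_j(t)|=O\left((|t|+d^{-1/2})^j\right).
\end{equation}

\begin{fact}[{\cite[Theorem 5.62]{vershynin2012}}]\label{fact:gram}
Let $\bu_1,\ldots,\bu_m$ be independent unit vectors in $\reals^N$, $N\ge m$, with $\E\bu_i\bu_i^T=I/N$. Their Gram matrix $G$ satisfies
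\[
\E\|G-I\|\le C\Big(\log (m)\,\E\max_i\sum_{i'\ne i}\inner{\bu_i,\bu_{i'}}^2\Big)^{1/2}.
\]
\end{fact}

The next lemma is a form of a result of Gittens and Tropp \cite{gittens2011}.

\begin{lemma}\label{lem:chernoff}
Let $M$ be a sum of independent PSD matrices of order at most $m$, each of norm at most $\beta$. W.p.\ at least $1-\frac1m$, for all $i$,
\[
|\nu_i(M)-\nu_i(\E M)|\le C\left(\sqrt{\beta\,\nu_i(\E M)\log m}+\beta\log m\right).
\]
\end{lemma}
\begin{proof}
By Courant--Fischer, $\nu_i(M)$ is at least the smallest eigenvalue of the compression of $M$ to the top $i$ eigenvectors of $\E M$. It is at most the largest eigenvalue of the compression to the orthogonal complement of the top $i-1$. Apply the matrix Chernoff inequality \cite[Theorem 1.1]{tropp2012} to both compressions, and take a union bound over $i$.
\end{proof}

We will need to know that a low degree polynomial is rarely tiny, and is large with constant probability. Norms and probabilities below refer to a uniform $\z\in\sphere^{d-1}$.

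\begin{lemma}\label{lem:poly}
Fix $k\ge1$, and let $F\ne0$ be a polynomial of degree at most $k$ on $\sphere^{d-1}$.
\begin{enumerate}
\item For every $\epsilon>0$, $\Pr\left(|F|\le\epsilon\|F\|_2\right)\le C_k(\epsilon+d^{-1/4})^{1/k}$.
\item For every $t>0$ there is $c_{k,t}>0$ such that $\Pr\left(|F|>t\sqrt{\Var F}\right)\ge c_{k,t}$ whenever $d\ge d_0(k,t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $F=\sum_{j\le k}F_j$ be the decomposition into harmonics. For a Gaussian $\x=\sqrt d\,r\z$, the function $r^jF_j(\z)$ is a polynomial of degree $j$ in $\x$.

For the first part assume that $\|F\|_2=1$ and let $G=\sum_jr^jF_j(\z)$. Then $\E(G-F)^2=O(1/d)$, so $|G-F|\le d^{-1/4}$ except w.p.\ $O(d^{-1/2})$. The claim follows from the Carbery--Wright inequality \cite{carbery2001}, which states that $\Pr(|G|\le\delta\|G\|_2)\le Ck\delta^{1/k}$.

For the second part we may assume that $\Var F=1$. Gaussian hypercontractivity gives $\|F_j\|_4\le\|r^jF_j\|_4=O(\|F_j\|_2)$, and so $\|F-\E F\|_4=O(1)$. Let $n=\lceil16k^2t^2\rceil+1$, let $\bu_1,\ldots,\bu_n$ be independent and uniform in $\sphere^{d-1}$, and let $S$ be the unit sphere of their span. Put $M=\max_S|F|$. On a great circle, $F$ is a trigonometric polynomial of degree at most $k$. Hence, by Bernstein's inequality for such polynomials, $F$ is $kM$-Lipschitz on $S$ in the geodesic metric. By the Poincar\'e inequality, its variance on $S$ is at most $k^2M^2/(n-1)$. Given $S$, each of $\bu_1,\bu_2$ is uniform in $S$. Splitting according to whether $M\le 2t$, and using Cauchy--Schwarz, we get
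\[
2=\E\left(F(\bu_1)-F(\bu_2)\right)^2\le\frac{16k^2t^2}{n-1}+O(1)\sqrt{\Pr(M>2t)}.
\]
Thus $\Pr(M>2t)=\Omega(1)$. On this event, $|F|>t$ on a cap in $S$ of radius $\frac1{2k}$. Given $S$, the point $\bu_1$ falls in this cap with a positive probability that depends only on $n$ and $k$.
\end{proof}

\subsection{The Spectrum of the Kernel}

The kernel matrix of the linearized network is
\[
K_{ii'}=\frac{\inner{\x_i,\x_{i'}}}{dq}\sum_{s=1}^q\sigma'(\inner{\bw^0_s,\x_i})\sigma'(\inner{\bw^0_s,\x_{i'}}).
\]
It does not depend on the labels. Its expectation over $W^0$ is $\bar K_{ii'}=r_ir_{i'}\chi(\inner{\z_i,\z_{i'}})$, where $\chi(t)=\frac2\pi t\arcsin t$ for the absolute value and $\chi(t)=\frac t2+\frac1\pi t\arcsin t$ for the ReLU. Write $\chi(t)=\sum_nc_nt^n$. The $c_n$'s sum to $1$. They are positive for even $n\ge2$, and for $n=1$ in the ReLU case, and they vanish otherwise.

By \eqref{eq:rec}, $t^n$ is a convex combination of $Q_n,Q_{n-2},\ldots$, in which the weight of $Q_n$ tends to $1$ as $d\to\infty$. Therefore $\chi=\sum_j\mu_jQ_j$ with $\mu_j\ge0$, $\sum_j\mu_j=1$ and $\mu_j\to c_j$. Moreover, $\mu_0=\E\chi(\inner{\z_1,\z_2})=c_2/d+O(d^{-2})$, and the only $j\le\kappa$ with $\mu_j\neq0$ are those in $J_0:=J\cup\{0\}$. Define
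\[
\lambda_j=\frac{\mu_jm}{D_j}\quad(j\in J_0),\qquad\lambda_*=\sum_{j>\kappa}\mu_j .
\]
Then $\lambda_j=\Theta(d^{\kappa-j})$ for $j\in J$, while $\lambda_0=\Theta(d^{\kappa-1})$ and $\lambda_*=\Theta(1)$. For the ReLU, $\lambda_0/\lambda_1\to2/\pi$.

Let $\Psi_j$ be the $m\times D_j$ matrix with rows $r_iY_j(\z_i)$, and let $A_j=\frac{\mu_j}{D_j}\Psi_j\Psi_j^T$. Thus
\[
\bar K=A+A_*,\qquad\text{where } A=\sum_{j\in J_0}A_j\text{ and } A_*=\sum_{j>\kappa}A_j .
\]
Let $\Psi$ be the concatenation of the $\Psi_j$'s for $j\in J_0$, and let $V$ be its column span. It has $D=\sum_{j\in J_0}D_j=md^{-\Omega(1)}$ columns, one of which is $\Psi_0=\br:=(r_1,\ldots,r_m)^T$.

The following lemma locates the clusters. For inputs on the sphere this picture is essentially known \cite{ghorbani2021,montanari2022}. We give a proof because we need the precise widths.

\begin{lemma}\label{lem:clusters}
W.h.p.\ the following hold.
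\begin{enumerate}
\item $\|A_*-\lambda_*I\|=d^{-\Omega(1)}$ and $\left\|\frac1m\Psi^T\Psi-I\right\|=o(1)$.
\item For every $j\in J_0$, exactly $D_j$ eigenvalues of $K$ are within $O(\sqrt{\lambda_j\log d})$ of $\lambda_j$. The remaining eigenvalues are within $O(1/\log d)$ of $\lambda_*$. We call these groups cluster $j$ and the bulk, and denote their spectral projections by $\Pi_j$ and $\Pi_*$.
\item Every unit vector in the kernel of $\Pi_*$ is at distance $o(1)$ from $V$.
\item Cluster $0$ has a unit eigenvector $\bu_0$ with $\|\bu_0-\br/\sqrt m\|=o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $G_j$ be the matrix with entries $Q_j(\inner{\z_i,\z_{i'}})$, and fix an integer $j_1>2\kappa$. For $\kappa<j\le j_1$, fact \ref{fact:gram} and \eqref{eq:Qbound} give
\[
\E\|G_j-I\|=O\left(\sqrt{m\log^{j+1}(d)/d^j}\right)=d^{-\Omega(1)}.
\]
By \eqref{eq:repro}, $\E\|\sum_{j>j_1}\mu_j(G_j-I)\|_F^2\le m^2/D_{j_1}=d^{-\Omega(1)}$. Together with Markov's inequality and \eqref{eq:radii}, this proves the first estimate. For the second, condition on radii that satisfy \eqref{eq:radii}, and apply lemma \ref{lem:chernoff} to $\frac1m\Psi^T\Psi$ with $\beta=2D/m$.

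(2) The non-zero eigenvalues of $A$ are those of $\sum_i\phi_i\phi_i^T$, where $\phi_i\in\reals^D$ is the concatenation of the vectors $\sqrt{\mu_j/D_j}\,r_iY_j(\z_i)$, $j\in J_0$. Given the radii, $\|\phi_i\|^2\le2$, and the expectation of the sum is diagonal, with the entry $\lambda_j(1+O(m^{-1/2}))$ repeated $D_j$ times. Lemma \ref{lem:chernoff} and the first part now give the statement with $\bar K$ in place of $K$.

Let $X$ be the matrix with rows $\x_i$. W.h.p.\ $\|X\|^2=O(m)$. Given $X$, the matrix $K$ is a sum of $q/2$ independent PSD matrices, each of norm at most $4\|X\|^2/(dq)=O(1/\log^3d)$. Since $\bar K\succeq\frac{\lambda_*}2I$, applying lemma \ref{lem:chernoff} to $K$ and to $\bar K^{-1/2}K\bar K^{-1/2}$ gives
\begin{equation}\label{eq:width}
|\nu_i(K)-\nu_i(\bar K)|=O\left(\frac{\sqrt{\nu_i(\bar K)}}{\log d}\right),\qquad(1-o(1))\bar K\preceq K\preceq(1+o(1))\bar K .
\end{equation}
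The first of these estimates transfers the statement to $K$.

(3) Such a vector equals $K^{1/2}\bv$ with $\|\bv\|=o(1)$, since all the $\lambda_j$'s tend to infinity. If $\Pi$ is the projection on $V^\perp$, then $\|\Pi K^{1/2}\|^2=\|\Pi K\Pi\|\le2\|\Pi\bar K\Pi\|\le2\|A_*\|=O(1)$.

(4) We have $\|\bar K\|=O(\lambda_0)$, so $\|K-A\|=o(\lambda_0)$ by \eqref{eq:width}. Since $\frac1m\Psi^T\Psi=I+o(1)$ and $\lambda_j=O(\lambda_0)$ for all $j\in J_0$, we also have $\|A\br-\lambda_0\br\|=o(\lambda_0\sqrt m)$. Hence $\|K\br-\lambda_0\br\|=o(\lambda_0\sqrt m)$. The statement follows, as all eigenvalues outside cluster $0$ are at distance $\Omega(\lambda_0)$ from $\lambda_0$.
\end{proof}

The lower bound rests on the fact that the clusters really are this wide.

\begin{lemma}\label{lem:semicircle}
Fix $j\in J$ and a bounded interval $\mathcal I$. The number of eigenvalues of $K$ in $\lambda_j+\sqrt{\mu_j\lambda_j}\,\mathcal I$, divided by $D_j$, converges in probability to the mass of $\mathcal I$ under the semicircle law on $[-2,2]$.
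\end{lemma}
\begin{proof}
Put $N=D_j$ and $M_i=r_i^2Y_j(\z_i)Y_j(\z_i)^T$, so that $\E M_i=I$. The top $N$ eigenvalues of $A_j$ are the eigenvalues of $\lambda_jI+\sqrt{\mu_j\lambda_j}\,S$, where
\[
S=\frac1{\sqrt{mN}}\sum_{i=1}^m(M_i-I).
\]
For vectors with independent coordinates, the next claim is due to Bai and Yin \cite{bai1988}.

\begin{claim}
The empirical spectral distribution of $S$ converges in probability to the semicircle law.
\end{claim}
\begin{proof}
We compute moments. For a word $i_1\cdots i_n$ with $b$ distinct letters, and with $i_{n+1}=i_1$,
\[
\frac1N\E\tr(M_{i_1}\cdots M_{i_n})=(1+o(1))N^{n-1}\,\E\prod_{t=1}^nQ_j(\inner{\z_{i_t},\z_{i_{t+1}}}).
\]
View the factors as the edges of a connected multigraph on the $b$ letters. All its degrees are even. A loop contributes $1$ and can be erased. By \eqref{eq:repro}, a loopless vertex of degree two can be integrated out, which merges its two edges and contributes $1/N$. Repeat these operations as long as possible.

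If one vertex remains, the last expectation is $N^{1-b}$. Otherwise, $b'\ge2$ vertices remain, all of degree at least four, so at least $2b'$ edges remain. By \eqref{eq:Qbound}, each remaining factor has $L^p$ norm $O(N^{-1/2})$ for every fixed $p$. By H\"older's inequality, the expectation is then $O(N^{-(b-b')}N^{-b'})=O(N^{-b})$. So the normalized trace is $(1+o(1))N^{n-b}$ in the first case and $O(N^{n-b-1})$ in the second. If every letter appears exactly twice, the operations amount to deleting cyclically adjacent equal letters. The first case then occurs exactly for the non-crossing pairings.

Now expand $\frac1N\E\tr S^n$ into words in the centered matrices $M_i-I$. A word in which some letter appears once contributes zero, so we may assume that $b\le n/2$. Expanding the centering produces subwords. The quantity $n-b$ does not increase when we pass to a subword, and for a pairing it decreases in every proper subword. A pattern with $b$ letters is realized by $(1+o(1))m^b$ words, so it contributes
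\[
O\left(m^bN^{n-b}(mN)^{-n/2}\right)=O\left((N/m)^{n/2-b}\right).
\]
This is $o(1)$ unless the pattern is a pairing. A crossing pairing contributes $O(1/N)$, and a non-crossing one contributes $1+o(1)$. Hence the expected spectral distribution converges to the semicircle law.

Finally, let $f$ be bounded and $1$-Lipschitz. By Lidskii's inequality, resampling $\x_i$ changes $\frac1N\tr f(S)$ by at most $\frac1N$ times the change of $S$ in trace norm. This is $O((mN)^{-1/2})$ in $L^2$. By the Efron--Stein inequality, $\frac1N\tr f(S)$ has variance $O(1/N)$.
\end{proof}

It remains to pass from $A_j$ to $K$. Let $R=\sum_{l>j}A_l$, and let $\Pi$ be the projection on the column span of $\Psi_j$. Since $R$ is PSD,
\[
A_j\preceq A_j+R\preceq(A_j+2\Pi R\Pi)+2(I-\Pi)R(I-\Pi).
\]
By lemma \ref{lem:clusters}(1), w.h.p.\ $\|R\|=o(\lambda_j)$, $\nu_N(A_j)\ge\lambda_j/2$ and $\Pi\preceq\frac2m\Psi_j\Psi_j^T$. So the top $N$ eigenvalues of the right hand side are those of its first block, and
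\[
\sum_{i\le N}|\nu_i(A_j+R)-\nu_i(A_j)|\le2\tr(\Pi R)\le\frac4m\sum_{i,i'}(\Psi_j\Psi_j^T)_{ii'}R_{ii'} .
\]
The last sum is non-negative. Its terms with $i\ne i'$ have mean zero by \eqref{eq:repro}, so its mean is $O(mN)$. Thus, w.h.p., adding $R$ moves the top $N$ eigenvalues by $O(\log d)=o(\sqrt{\lambda_j})$ on average, and the other eigenvalues stay $o(\lambda_j)$. Next, $\sum_{l<j}A_l$ has rank $o(N)$, so adding it changes the number of eigenvalues in any interval by $o(N)$. Lastly, by \eqref{eq:width}, replacing $\bar K$ by $K$ moves the eigenvalues of cluster $j$ by $o(\sqrt{\lambda_j})$.
\end{proof}

\subsection{Proof}

Let $\y=(y_1,\ldots,y_m)^T$, and let $\mathbf f$ be the vector of outputs of $\bar h_W$ on the sample. Initially $\mathbf f=0$, and moving the weights by $\nabla L(W)$ moves the outputs by $K(\mathbf f-\gamma\y)$. By induction, after $T$ steps of a gradient method $\mathbf f=P(K)\y$ for a real polynomial $P$ with $\deg P\le T$ and $P(0)=0$. For gradient descent with step sizes $\eta_t$,
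\[
\mathbf f=\gamma(\y-p(K)\y),\qquad p(\lambda)=\prod_{t=1}^T(1-\eta_t\lambda).
\]
For a vector $k=(k_j)$ of non-negative integers and for $j\in J$, denote
\[
E_j(k)=(1-k_j)(\kappa-j)+2\sum_{l\in J,\,l>j}(l-j)k_l,
\]
so that
\begin{equation}\label{eq:exponent}
\lambda_j^{1-k_j}\prod_{l\in J,\,l>j}(\lambda_j/\lambda_l)^{2k_l}=\Theta\left(d^{E_j(k)}\right).
\end{equation}
By the definition of $n=(n_j)$, we have $E_j(n)<0$ for all $j\in J$. Conversely, downward induction on $j$ shows that
\begin{equation}\label{eq:minimal}
\big(\forall j\in J,\ E_j(k)<0\big)\Rightarrow\big(\forall j\in J,\ k_j\ge n_j\big),\qquad
\big(\forall j\in J,\ E_j(k)\le0\big)\Rightarrow\big(\forall j\in J,\ k_j\ge n'_j\big).
\end{equation}
The theorem follows from the next four lemmas.

\begin{lemma}
Statement 1 of theorem \ref{thm:steps} holds w.h.p., with step sizes that are $O(1)$.
\end{lemma}
\begin{proof}
Let $\hat\lambda_0$ be the eigenvalue in cluster $0$. Take as step sizes the reciprocals of the $T(\kappa)$ roots of
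\[
p(\lambda)=\left(1-\frac\lambda{\lambda_*}\right)\left(1-\frac\lambda{\hat\lambda_0}\right)\prod_{j\in J}\left(1-\frac\lambda{\lambda_j}\right)^{n_j}.
\]
This polynomial vanishes on cluster $0$. By lemma \ref{lem:clusters}(2), it is $O(1/\log d)$ on the bulk, and on cluster $j\in J$
\[
p(\lambda)^2=O\Bigg(\lambda_j^2\left(\frac{\log d}{\lambda_j}\right)^{n_j}\prod_{l\in J,\,l>j}\left(\frac{\lambda_j}{\lambda_l}\right)^{2n_l}\Bigg)=O\left(\lambda_jd^{E_j(n)}\log^{n_j}d\right).
\]
For every standard basis vector $\e_i$ we have $\frac{\lambda_j}2\|\Pi_j\e_i\|^2\le K_{ii}=O(1)$. Hence
\[
\|p(K)\e_i\|^2=O\left(\frac1{\log^2d}\right)+\sum_{j\in J}O\left(d^{E_j(n)}\log^{n_j}d\right)=O\left(\frac1{\log^2d}\right).
\]
The matrix $p(K)$ is independent of $\y$. By Hoeffding's inequality and a union bound, w.h.p.\ all coordinates of $p(K)\y$ are $O(1/\sqrt{\log d})$.
\end{proof}

\begin{lemma}
Statements 2 and 3 of theorem \ref{thm:steps} hold w.h.p.
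\end{lemma}
\begin{proof}
Let $1\le T<T(\kappa)$, and fix $T$ disjoint closed intervals of positive length in $(-2,2)$. For $j\in J$, call their images under $t\mapsto\lambda_j+\sqrt{\mu_j\lambda_j}\,t$ the {\em windows} of cluster $j$. Let $\mathcal P$ be the span of the harmonics with degrees in $J_0$. W.h.p., \eqref{eq:radii} and the conclusions of lemma \ref{lem:clusters} hold together with the following three events.
\begin{enumerate}
\item[(a)] For every window of every cluster $j\in J$, the corresponding spectral projection $\Pi$ of $K$ satisfies $\|\Pi\y\|^2=\Omega(D_j)$. Indeed, $\Pi$ has rank $\Omega(D_j)$ by lemma \ref{lem:semicircle}. Given $K$, the mean of $\|\Pi\y\|^2$ is this rank, and its variance is at most twice this rank.
\item[(b)] $|\inner{\bu_0,\y}|\ge1/\log d$. Indeed, $\|\bu_0\|_\infty=o(1)$ by lemma \ref{lem:clusters}(4), so $\inner{\bu_0,\y}$ is asymptotically standard normal.
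\item[(c)] Uniformly over $F\in\mathcal P$ and $t\ge0$, the fraction of indices $i$ with $y_iF(\z_i)>t$ is $\frac12\Pr(|F|>t)+o(1)$. Indeed, these conditions are halfspaces in $D$ features, so their VC dimension is at most $D+1=o(m)$.
\end{enumerate}
The rest of the proof is deterministic. Its estimates are uniform over $P$, which may therefore depend on the data.

Let $\mathbf f=P(K)\y$. Adding a small multiple of $\lambda$ to $P$ keeps every memorized example memorized, so we may assume that $P(\lambda_*)\ne0$. Put $p=1-P/P(\lambda_*)$ and $\res=p(K)\y$. Then
\begin{equation}\label{eq:margin}
y_if_i=P(\lambda_*)(1-y_i\rho_i).
\end{equation}
Since $p(0)=1$ and $p(\lambda_*)=0$, we can write
\[
p(\lambda)=\left(1-\frac\lambda{\lambda_*}\right)\prod_\zeta\left(1-\frac\lambda\zeta\right),
\]
where $\zeta$ runs over a multiset of at most $T-1$ non-zero complex numbers. For $j\in J_0$, let $k_j$ count the $\zeta$'s in the disc $|\zeta-\lambda_j|\le\lambda_j/10$. These discs are disjoint, so $\sum_{j\in J_0}k_j\le T-1$. Let $Z=\prod_\zeta\max(1,1/|\zeta|)\ge1$.

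\begin{claim}
We have $\|\Pi_*\res\|^2=O(Z^2m/\log^2d)$, and $\|\Pi_j\res\|^2=\Omega(Z^2m\,d^{E_j(k)})$ for every $j\in J$. If $k_0=0$, then $\|\Pi_0\res\|^2=\Omega(Z^2m\,d^{\kappa-2}/\log^2d)$.
\end{claim}
\begin{proof}
On the bulk, $|1-\lambda/\lambda_*|=O(1/\log d)$ and $|1-\lambda/\zeta|=O(\max(1,1/|\zeta|))$. This gives the first estimate.

Next, if $\lambda=(1+o(1))\lambda_j$ and $\zeta$ is outside the $j$'th disc, then
\begin{equation}\label{eq:far}
|1-\lambda/\zeta|=\Omega\left(\max(1,\lambda_j/|\zeta|)\right).
\end{equation}
This is always $\Omega(\max(1,1/|\zeta|))$, and it is $\Omega(\lambda_j/\lambda_l)$ if $\zeta$ is in the $l$'th disc. For $j\in J$, there are $T$ windows, separated by gaps of length $\Omega(\sqrt{\lambda_j})$, and there are fewer than $T$ numbers $\zeta$. So some window is at distance $\Omega(\sqrt{\lambda_j})$ from all of them. On this window, each $\zeta$ in the $j$'th disc gives $|1-\lambda/\zeta|=\Omega(\lambda_j^{-1/2})$. The $\zeta$'s in the discs contribute $1$ to $Z$, so on this window
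\[
p(\lambda)^2=\Omega\Bigg(Z^2\lambda_j^{2-k_j}\prod_{l\in J,\,l>j}(\lambda_j/\lambda_l)^{2k_l}\Bigg).
\]
The second estimate follows from (a), \eqref{eq:exponent} and $D_j\lambda_j=\Theta(m)$.

If $k_0=0$, then \eqref{eq:far} gives $|p|=\Omega(Z\lambda_0)$ on cluster $0$. The third estimate follows from (b) and $\lambda_0^2=\Theta(md^{\kappa-2})$.
\end{proof}

Since $T<T(\kappa)$, \eqref{eq:minimal} implies that $k_0=0$ or that $E_j(k)\ge0$ for some $j\in J$. There are finitely many possible vectors $k$, so by the claim one of the following holds:
\[
\text{(i) }\ \|\res\|^2\ge Z^2m\,d^{\Omega(1)},\qquad\qquad\text{(ii) }\ \|\Pi_j\res\|^2=\Omega(Z^2m)\text{ for some }j\in J .
\]
If $T<T'(\kappa)$, then $k_0=0$ or some $E_j(k)$ is positive, and (i) holds.

In both cases $\|\Pi_*\res\|=o(\|\res\|)$. By lemma \ref{lem:clusters}(3) there is $\bv\in V$ with $\|\res-\bv\|=o(\|\res\|)$. Write $v_i=r_iF(\z_i)$ with $F\in\mathcal P$. By lemma \ref{lem:clusters}(1), $\|F\|_2=(1+o(1))\|\res\|/\sqrt m$. By \eqref{eq:radii} and Markov's inequality, there is $\epsilon_d=o(1)$ such that $|\rho_i-F(\z_i)|\le\epsilon_d\|F\|_2$ for all but $o(m)$ indices $i$.

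By \eqref{eq:margin}, the method fails on all examples with $y_i\rho_i>1$ if $P(\lambda_*)>0$, and on all examples with $y_i\rho_i<-1$ if $P(\lambda_*)<0$. Applying (c) to $F$ or to $-F$, we find that the fraction of failures is at least
\begin{equation}\label{eq:errors}
\tfrac12\Pr\left(|F|>1+\epsilon_d\|F\|_2\right)-o(1).
\end{equation}
In case (i), $\|F\|_2\ge d^{\Omega(1)}$, and \eqref{eq:errors} is $\frac12-o(1)$ by lemma \ref{lem:poly}(1). This proves statement 3.

By the same lemma, there is a constant $C_0$ such that \eqref{eq:errors} is at least $\frac14$ whenever $\|F\|_2\ge C_0$. For statement 2 it remains to treat case (ii) with $\|F\|_2<C_0$. Here $\|\res-\bv\|=o(\sqrt m)$, so $\|\Pi_j\bv\|=\Omega(\sqrt m)$. Also, $|\E F|<C_0$, and $\|\Pi_j\br\|=o(\sqrt m)$ by lemma \ref{lem:clusters}(4). Therefore
\[
(1+o(1))\sqrt{m\Var F}=\|\bv-(\E F)\br\|\ge\|\Pi_j\bv\|-C_0\|\Pi_j\br\|=\Omega(\sqrt m).
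\]
So $\Var F=\Omega(1)$, and lemma \ref{lem:poly}(2) gives $\Pr(|F|>2)=\Omega(1)$. Hence \eqref{eq:errors} is $\Omega(1)$.
\end{proof}

\begin{lemma}
Let $\gamma\le q^{-C}$ for a large enough $C=C(\kappa,B)$. W.h.p., for all step sizes bounded by $d^B$, the first $T(\kappa)$ steps of gradient descent on $h_W$ and on $\bar h_W$ give the same weights and the same outputs on the sample.
\end{lemma}
\begin{proof}
Each $\inner{\bw_s^0,\x_i}$ is a standard Gaussian, so w.h.p.\ all of them exceed $1/(mqd)$ in absolute value. Along the linearized trajectory, $\|\mathbf f-\gamma\y\|\le\gamma\sqrt m(1+d^B\|K\|)^{T(\kappa)}=\gamma d^{O(1)}$. Hence each $\inner{\bw_s,\x_i}$ moves by at most $\gamma d^{O(1)}$. Since $q\ge d$, this is less than $1/(mqd)$ for large $C$, and no sign changes. As $\sigma(t)=t\sigma'(t)$, the two networks have the same outputs and the same gradients at every iterate.
\end{proof}

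\begin{lemma}
Both $T(\kappa)$ and $T'(\kappa)$ are $\Theta(\kappa^{-1/4}e^{2\sqrt\kappa})$, with universal constants.
\end{lemma}
\begin{proof}
For the ReLU we have $n_1\le2+2\sum_{l>1}n_l$, and likewise for $n'_1$. So it suffices to estimate the sum over the even elements of $J$. List them in decreasing order as $j_0,\ldots,j_S$. Then $2S=\kappa-O(1)$, and $\kappa-j_s=2(s+\theta)$ for some $\theta\in(0,1)$. Let $(b_s)$ be either $(n_{j_s})$ or $(n'_{j_s})$, and put $U_s=\sum_{t<s}(s-t)b_t$. Then $U_0=0$, $U_1\in\{1,2\}$ and $\sum_{s\le S}b_s=U_{S+1}-U_S$. For $1\le s\le S$, the recursion gives
\[
\frac{2U_s}{s+1}\le b_s=U_{s+1}-2U_s+U_{s-1}\le\frac{2(U_s+s)}s .
\]
We compare with $G_s=\sum_{a\ge1}\binom sa\frac{2^{a-1}}{(a-1)!}$. We have $G_0=0$, $G_1=1$, $G_2=4$, and by Pascal's rule
\[
G_{s+1}-2G_s+G_{s-1}=\frac{2G_s}s,\qquad G_{s+1}-G_s=\sum_{a\ge0}\binom sa\frac{2^a}{a!}=L_s(-2),
\]
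where $L_s$ is the Laguerre polynomial. By induction on $s\ge1$, the value of $U_s+s$ and its increment from $s-1$ to $s$ are at most those of $3G_s$. In the same way, the value and the increment of $U_s$ are at least those of $G_{s+1}/4$. Thus
\[
\tfrac14L_{S+1}(-2)\le\sum_{s\le S}b_s\le3L_S(-2).
\]
By Perron's formula \cite[Theorem 8.22.3]{szego1975}, $L_s(-2)=\Theta(s^{-1/4}e^{2\sqrt{2s}})$ for $s\ge1$.
\end{proof}

\section{Proof of theorem \ref{thm:one}}

The idea is that the step builds the quadratic form $\sum_iy_i\inner{\x_i,\x}^2$ into the network. Every neuron does so with the same sign, so this part cannot cancel. When $m\gg d^2$, it outweighs the effect of an example on its own output.

In this section all constants are universal. We may assume that $d$ is large and $m\ge d^2$. We may also assume that $W$, $\eta$ and the $a_s$'s are deterministic, and that all $a_s\neq0$.

Let $h^+$ and $h^-$ be the networks that \eqref{eq:step} produces from the labels $\y$ and $-\y$, and let $\Delta=h^+-h^-$. If each of the two networks memorizes its own labels, then $\Delta$ memorizes $\y$. The two networks succeed with the same probability, say $\delta$, so $\Delta$ succeeds w.p.\ at least $2\delta-1$. If the initialization is paired, then $\Delta=2h^+$. In both cases, it suffices to show that $\Delta$ memorizes the sample w.p.\ $O(d/\sqrt m+1/\sqrt d)$.

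For a unit vector $\bw$, a number $\tau>0$ and $\bv\in\reals^d$, define
\[
F_{\bw,\tau,\bv}(\x)=\frac{|\inner{\tau\bw+\bv,\x}|-|\inner{\tau\bw-\bv,\x}|}2,\qquad
\bv(\bw)=\frac1{\sqrt{md}}\sum_{i=1}^my_i\sign(\inner{\bw,\x_i})\x_i .
\]
Note that $F_{\bw,\tau,\bv}(\x)$ is $\sign(\inner{\bw,\x})$ times the truncation of $\inner{\bv,\x}$ at $\pm\tau|\inner{\bw,\x}|$. Note also that $\bv(\bw)\sim\cn(0,I_d/d)$. Let $\bar\bw_s=\bw_s/\|\bw_s\|$. The step adds $\eta a_s\sqrt{md/q}\,\bv(\bar\bw_s)$ to $\bw_s$, and so
\begin{equation}\label{eq:cone}
\Delta=\sum_{s=1}^q\alpha_sF_{\bar\bw_s,\tau_s,\bv(\bar\bw_s)}
\end{equation}
for deterministic $\alpha_s,\tau_s>0$.

We use the first $n=\lfloor m/2\rfloor$ examples to put non-negative weights on the others. Let
\[
M=\frac1{d\sqrt n}\sum_{i\le n}y_i(\x_i\x_i^T-I),\qquad H(\x)=\x^TM\x-\tr M,
\]
and for a function $F$ let
\[
\Lambda(F)=\frac1{m-n}\sum_{i>n}\xi_iF(\x_i),\qquad\text{where }\xi_i=y_i\left(1-y_iH(\x_i)\right)^2 .
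\]
If $\Delta$ memorizes the sample, then $\Lambda(\Delta)\ge0$. Let $\mathcal A$ be the event that $\|M\|\le C_1/\sqrt d$. For large $C_1$ it has probability $1-e^{-\Omega(d)}$, by the standard bound on sample covariance matrices \cite[Theorem 5.39]{vershynin2012}, applied to each label class. On $\mathcal A$ we have $\|M\|_F=O(1)$. Hence, given the first $n$ examples, every fixed moment of $\xi_i$ is $O(1)$.

\begin{lemma}\label{lem:neuron}
There is $c>0$ such that for every unit $\bw$ and every $\tau>0$, with $\beta=\min(1,\tau)/\sqrt d$,
\[
\E\left[1_{\mathcal A}\left(\Lambda(F_{\bw,\tau,\bv(\bw)})+c\beta\right)_+\right]=O\left(\beta\left(\frac d{\sqrt m}+\frac1{\sqrt d}\right)\right).
\]
\end{lemma}

The lemma implies the theorem. Indeed, denote by $F_s$ the functions in \eqref{eq:cone}, and by $\beta_s$ the corresponding values of $\beta$. If $\Lambda(\Delta)\ge0$, then $\sum_s\alpha_s(\Lambda(F_s)+c\beta_s)_+\ge c\sum_s\alpha_s\beta_s$. By Markov's inequality, this happens together with $\mathcal A$ w.p.\ $O(d/\sqrt m+1/\sqrt d)$.

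\begin{proof}[Proof of lemma \ref{lem:neuron}]
Write $F_\bv=F_{\bw,\tau,\bv}$. For a fixed $\bv$, let $\bar\Lambda(\bv)$ be the expectation of $\Lambda(F_\bv)$ given the first $n$ examples. Put $\varphi(\bu)=\bu^TM\bu/\|\bu\|$, with $\varphi(0)=0$. For a standard Gaussian $\x$ we have $\E_\x H(\x)|\inner{\bu,\x}|=\sqrt{2/\pi}\,\varphi(\bu)$. Hence
\[
\bar\Lambda(\bv)=-2\E_\x H(\x)F_\bv(\x)=-\sqrt{2/\pi}\,\big(\varphi(\tau\bw+\bv)-\varphi(\tau\bw-\bv)\big).
\]
The function $\varphi$ is even and $3\|M\|$-Lipschitz. So on $\mathcal A$,
\begin{equation}\label{eq:crude}
|\bar\Lambda(\bv)|=O\left(\min(\tau,\|\bv\|)/\sqrt d\right)=O\left(\beta(1+\|\bv\|)\right).
\end{equation}
We bound the mean and the deviation from it separately.

\begin{claim}
For a small enough $c>0$, $\E\left[1_{\mathcal A}(\bar\Lambda(\bv(\bw))+c\beta)_+\right]=O(\beta/\sqrt d)$.
\end{claim}
\begin{proof}
Let $\bv=\bv(\bw)$, $\bb_i=\inner{\bw,\x_i}\x_i-\bw$ and $\g_i=\sign(\inner{\bw,\x_i})\x_i$. Then
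\[
d\sqrt{nmd}\;\bw^TM\bv=\sum_{i\le n}\sum_{i'\le m}y_iy_{i'}\inner{\bb_i,\g_{i'}} .
\]
The terms with $i=i'$ have total mean $\sqrt{2/\pi}\,nd$ and total variance $O(md^2)$. The sum of the other terms has mean zero and variance $O(m^2d)$. By Chebyshev's inequality and Gaussian tail bounds, w.p.\ $1-O(1/d)$,
\begin{equation}\label{eq:good}
\bw^TM\bv=\Omega(1/\sqrt d),\qquad\tfrac12\le\|\bv\|\le2,\qquad|\inner{\bw,\bv}|\le d^{-1/4}.
\end{equation}
Suppose that \eqref{eq:good} and $\mathcal A$ hold, and let $N_\pm=\|\tau\bw\pm\bv\|$. Then $N_\pm=\Theta(1+\tau)$ and $|N_+^{-1}-N_-^{-1}|=O(d^{-1/4}\tau/(1+\tau)^3)$. Therefore
\begin{align*}
\varphi(\tau\bw+\bv)-\varphi(\tau\bw-\bv)&=2\tau\,\bw^TM\bv\left(\frac1{N_+}+\frac1{N_-}\right)+\left(\tau^2\bw^TM\bw+\bv^TM\bv\right)\left(\frac1{N_+}-\frac1{N_-}\right)\\
&\ge\frac{\tau}{(1+\tau)\sqrt d}\left(\Omega(1)-O(d^{-1/4})\right).
\end{align*}
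So $\bar\Lambda(\bv)\le-c\beta$. By \eqref{eq:crude} and Cauchy--Schwarz, the event that \eqref{eq:good} fails contributes $O(\beta/\sqrt d)$.
\end{proof}

\begin{claim}
$\E\left[1_{\mathcal A}\left|\Lambda(F_{\bv(\bw)})-\bar\Lambda(\bv(\bw))\right|\right]=O\left(\beta\left(d/\sqrt m+1/\sqrt d\right)\right)$.
\end{claim}
\begin{proof}
The vector $\bv(\bw)$ depends on the whole sample, so we use bounds that are uniform in $\bv$. Condition on first $n$ examples for which $\mathcal A$ holds.

Suppose that $\tau\le1$. For a given example, $\xi_iF_\bv(\x_i)$ is a monotone function of $\inner{\bv,\x_i}$. So the set of $\bv$'s for which it exceeds a given threshold is a halfspace, or is trivial. Hence these functions, indexed by $\bv\in\reals^d$, form a VC-subgraph class of dimension $O(d)$. They have the envelope $\tau|\xi_i\inner{\bw,\x_i}|$, whose $L^2$ norm is $O(\tau)$. For a VC-subgraph class of dimension $k$, the expected uniform deviation of an average of $N$ samples is $O(\sqrt{k/N})$ times the $L^2$ norm of the envelope \cite[Theorems 2.6.7 and 2.14.1]{vaart1996}. Thus
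\[
\E\sup_{\bv}|\Lambda(F_\bv)-\bar\Lambda(\bv)|=O\left(\tau\sqrt{d/m}\right)=O(\beta d/\sqrt m).
\]

Suppose now that $\tau>1$. As a function of $\inner{\bv,\x_i}$, the quantity $\xi_iF_\bv(\x_i)$ is $|\xi_i|$-Lipschitz and vanishes at $0$. Symmetrization and the contraction principle \cite[Theorem 4.12]{ledoux1991} give, with independent signs $\epsilon_i$,
\[
\E\sup_{\|\bv\|\le2}|\Lambda(F_\bv)-\bar\Lambda(\bv)|=O\Bigg(\frac1m\E\Big\|\sum_{i>n}\epsilon_i|\xi_i|\x_i\Big\|\Bigg)=O\left(\sqrt{d/m}\right)=O(\beta d/\sqrt m).
\]
Finally, remove the conditioning. The event $\|\bv(\bw)\|>2$ has probability $e^{-\Omega(d)}$. Since $|F_\bv(\x)|\le\|\bv\|\|\x\|$, the random variable in the claim has $L^2$ norm $O(\sqrt d)$. So this event contributes $e^{-\Omega(d)}=O(\beta/\sqrt d)$.
\end{proof}
Adding the two claims proves the lemma.
\end{proof}

\end{document}
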